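# The Sharp Threshold for Goodness-of-Fit Testing of Inhomogeneous Random Graphs in the Operator Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $m\ge2$ independent inhomogeneous random graphs on $n$ vertices with unknown edge-probability matrix $P$, and test $P=Q$ against $\|P-Q\|_{\rm op}\ge\varepsilon$. Dan and Bhattacharya showed that the worst-case sample complexity has order $n/\varepsilon^2$. We replace this order by the threshold $\|V\|_{\rm op}/\varepsilon^2$, with constant one, where $V=((q_{ij}(1-q_{ij})))$. For every $Q$, a polynomial-time test succeeds above this threshold, provided that $\varepsilon$ also dominates the noise in a single row. When $V$ has bounded stable rank, as it does in the standard low-rank and graphon models, we give a necessary and sufficient condition for consistent testing. We also compute the exact limit of the worst-case minimax risk. In the operator norm it vanishes precisely when $m\ge(1-o(1))n/(4\varepsilon^2)$, whereas in the Frobenius norm it is positive at every multiple of $n/\varepsilon^2$. No assumption is made on the rank or the eigenvectors of $P-Q$.

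## 1. Introduction

A sample of networks often consists of a few large graphs on a common vertex set, and a basic question is whether it agrees with a proposed model. Dan and Bhattacharya [9] studied this question for inhomogeneous Erdős–Rényi (IER) graphs, following the two-sample theory of Ghoshdastidar et al. [13]. They proved that, for the hardest reference model, the sample complexity has order $n/\varepsilon^2$ in both the Frobenius and the operator norm. Chhor and Carpentier [7] then determined the rate for each reference model in the entrywise $\ell_t$ norms, $1\le t\le2$. Recent work also treats two-sample testing in entrywise norms [8]. For the operator norm, these works give upper bounds through the Frobenius norm [7, 9] or through concentration of the adjacency matrix [13]. They do not identify a threshold.

Sharp results are available against structured alternatives. Mossel, Neeman and Sly [24] and Banerjee and Ma [2] test an Erdős–Rényi graph against a block model. El Alaoui, Krzakala and Jordan [12] and Jung, Chung and Lee [20] study the optimal error in spiked Wigner models. Low-rank signals in inhomogeneous noise are considered in [3, 10, 14], and signed cycle tests for low-rank network models in [18, 19].

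Here the alternative contains every matrix at distance at least $\varepsilon$ from the reference. The perturbation can have full rank, can be concentrated on a few vertices, and can change the variances of the edges. We show that this problem also has a sharp threshold.

### 1.1. Problem Statement and Summary of Results

Let $P,Q\in[0,1]^{n\times n}$ be symmetric with zero diagonal. We observe i.i.d. graphs $G_1,\dots,G_m$ whose edge indicators $a_{ij}(G_s)\sim{\rm Ber}(p_{ij})$, $i<j$, are independent. The minimax risk at $Q$ is

$$\mathcal R^*(Q)=\inf_\phi\Big\{\mathbb P_Q(\phi=1)+\sup_{\|P-Q\|_{\rm op}\ge\varepsilon}\mathbb P_P(\phi=0)\Big\},$$

where tests may be randomized. We write $\mathcal R_F^*(Q)$ for the same quantity in the Frobenius norm. Limits are taken as $n\to\infty$, and $m,\varepsilon,P,Q$ may depend on $n$. Throughout, $m\ge2$.

Put $\Delta=P-Q$ and $V=((v_{ij}))$, where $v_{ij}=q_{ij}(1-q_{ij})$. For a matrix $M$, let $\|M\|_{2,\infty}$ be the largest Euclidean norm of a row, and let ${\rm sr}(M)=\|M\|_F^2/\|M\|_{\rm op}^2$ be the stable rank. The entrywise product and absolute value are denoted by $\circ$ and $|M|$. Our results are as follows.

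- For every $Q$, the condition $m\varepsilon^2\ge(1+\gamma)^2\|V\|_{\rm op}$ suffices for consistent testing in polynomial time, together with a condition on single rows (Theorem 2.1). The quantity $\|V\|_{\rm op}$ never exceeds $\|V\|_F$ or the largest expected degree, and can be polynomially smaller than both.

- If ${\rm sr}(V)=O(1)$, we determine exactly when $\mathcal R^*(Q)\to0$, including at the critical point (Theorem 2.2).

- We find the limits of $\sup_Q\mathcal R^*(Q)$ and $\sup_Q\mathcal R^*_F(Q)$, and their analogues for sparse graphs (Theorem 3.2). These are the exact forms of Theorems 2.2 and 2.3 of [9].

### 1.2. Organization

Section 2 gives the thresholds. Section 3 gives a limit theorem for cycle statistics and the limiting risk. Section 4 states what remains open. All theorems are proved in the appendices.

## 2. Minimax Sample Complexities

Our first test uses self-avoiding paths, which have been used for community detection and spiked matrices in [11, 15, 22]. For a symmetric matrix $M$, define

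$$S_k(M)_{ij}=\sum_{\substack{x_0=i,\ x_k=j\\ x_0,\dots,x_k\ {\rm distinct}}}\ \prod_{t=1}^kM_{x_{t-1}x_t}.$$

Let $Y$ be the average of the $m$ adjacency matrices minus $Q$. Define $Y'$ and $Y''$ in the same way from the first $\lfloor m/2\rfloor$ graphs and from the remaining graphs. A tilde on a matrix means that the signs of the entries with $q_{ij}>1/2$ are reversed.

Given $\gamma\in(0,1]$, let $k$ be the least even integer with $(1+\gamma)^k\ge n$, and set

$$r^2=\frac{\|V\|_{2,\infty}}m+\frac1{m^2}.$$

For a large universal constant $C_0$, the test rejects if

$$\max_i\sum_jY'_{ij}Y''_{ij}>C_0r^2\log^3n\qquad\text{or}\qquad\max\big\{\|S_k(Y)\|_F,\|S_k(\tilde Y)\|_F\big\}>\frac{\varepsilon^k}2.\tag{2.1}$$

**Theorem 2.1.** *There are universal constants $C,n_0$ such that the following hold for all $n\ge n_0$, $m\ge2$ and $Q$.*

*(a) The test (2.1) has risk at most $C/\log n$ whenever*

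$$\varepsilon\ge\max\Big\{(1+\gamma)\sqrt{\|V\|_{\rm op}/m},\ \ \gamma^{-4}r\log^6n\Big\}.$$

*A randomized version has the same guarantee and uses $O(mn^2)+n^{O(1/\gamma)}$ arithmetic operations.*

*(b) Let $V_I\neq0$ be any principal submatrix of $V$. If $m\varepsilon\ge1$ and $w:=m\varepsilon^2/\|V_I\|_{\rm op}<1$, then*

$$\mathcal R^*(Q)\ge\frac12\exp\Big(-\frac{w^2\,{\rm sr}(V_I)}{4(1-w)}\Big).$$

The proof is in Appendix 1. As an example, let $Q$ equal $1/2$ on $s$ disjoint copies of the complete bipartite graph $K_{s,s^2}$ and zero elsewhere. Taking $I$ to be one copy, the two parts place the threshold for consistency at $m\varepsilon^2=s^{3/2}/4\asymp n^{1/2}$. Both $\|V\|_F$ and the largest expected degree have order $n^{2/3}$.

When the stable rank is bounded, the logarithms and the parameter $\gamma$ can be removed.

**Theorem 2.2.** *Suppose $V\ne0$ and ${\rm sr}(V)=O(1)$. Then $\mathcal R^*(Q)\to0$ if and only if*

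$$\liminf_{n\to\infty}\frac{m\varepsilon^2}{\|V\|_{\rm op}}\ge1,\qquad\frac{m\varepsilon^2}{\|V\|_{2,\infty}}\to\infty,\qquad m\varepsilon\to\infty.\tag{2.2}$$

The proof is in Appendix 2.

**Remark 2.1.** The stable rank is bounded if the largest $v_{ij}$ has the same order as the average $v_{ij}$. This covers graphs generated from a fixed nondegenerate continuous graphon, at any sparsity level.

It is also bounded if $Q$ agrees off the diagonal with a matrix of bounded rank $d$. Indeed, a random choice of $I$ shows that some block $V_{I,I^c}$ carries a quarter of $\|V\|_F^2$, and this block has rank at most $d+d^2$. This covers block models, degree-corrected and mixed-membership models, Chung–Lu graphs and random dot product graphs of bounded rank, with arbitrary degree heterogeneity.

**Remark 2.2.** The assumption $m\ge2$ is needed. Let $m=1$, let $Q$ be the matrix of ${\rm ER}(n,1/2)$, and let $P$ be the adjacency matrix of a graph drawn from that model. The resulting mixture equals the null, while $\|P-Q\|_{\rm op}^2=(4+o(1))\|V\|_{\rm op}$ with high probability. The stable rank assumption in Theorem 2.2 cannot be dropped either, as an example at the end of Appendix 2 shows.

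## 3. Asymptotic Distribution and the Exact Minimax Risk

### 3.1. Asymptotic Properties

Fix a scale $\sigma>0$, and put $b=1/(m\sigma)$, $\Theta=\Delta/\sigma$ and

$$X^{(s)}_{ij}=b\big(a_{ij}(G_s)-q_{ij}+\zeta^{(s)}_{ij}\big),\qquad X=\sum_{s=1}^mX^{(s)}.$$

The $\zeta_{ij}^{(s)}$, $i<j$, are auxiliary variables that are independent of each other and of the data. They are centered, bounded by one and identically distributed in $s$, and they are zero except in Appendix 4. All these matrices are symmetric with zero diagonal. Let $\Lambda$ be the matrix of null variances of $X$.

The statistic $U_{ij}=\frac m{m-1}\sum_{s\ne t}X^{(s)}_{ij}X^{(t)}_{ij}$ is unbiased for $\Theta_{ij}^2$. Define

$$N_2=\sum_{i\ne j}U_{ij},\qquad N_k={\rm cyc}_k(X):=\sum_{x_1,\dots,x_k\ {\rm distinct}}X_{x_1x_2}\cdots X_{x_kx_1}\quad(k\ge3).$$

The latter are the signed cycle counts of [2, 6]. Call a sequence of matrices $P$ *regular* if $\|\Theta\|_F=O(1)$ and $\|\Theta\|_{2,\infty}\to0$. Irregular alternatives are detected by the screening test

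$$\psi_B=\mathbf 1\Big\{N_2>B\ \ \text{or}\ \ \max_i\sum_jU_{ij}>\big(b+\|\Lambda\|_{2,\infty}^{1/2}\big)^{1/2}\Big\}.$$

**Theorem 3.1.** *Suppose $\|\Lambda\|_F=O(1)$, $\|\Lambda\|_{2,\infty}\to0$ and $b\to0$.*

*(a) For fixed $B>0$, the Type I error of $\psi_B$ is $O(B^{-2})+o(1)$. Its power tends to one along every sequence with no regular subsequence.*

*(b) Suppose also that $1/m\to\kappa$ and ${\rm tr}\,\Lambda^k\to\tau_k$ for $2\le k\le K$, where $K$ is fixed. Along every regular sequence, the variables $N_k-{\rm tr}\,\Theta^k$ converge jointly to independent $N(0,c_k\tau_k)$ variables. Here $c_2=4/(1-\kappa)$, and $c_k=2k$ for $k\ge3$.*

The proof is in Appendix 3.

### 3.2. The Exact Risk

For $0<\omega<1$, let $Z_0\sim N(0,\nu_0)$ and $Z_1\sim N(0,\nu_1)$ be independent, where

$$\nu_0=-\tfrac14\log(1-\omega^2)-\tfrac14\kappa\omega^2,\qquad\nu_1=\tfrac12(\operatorname{artanh}\omega-\omega).$$

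Set

$$R_\kappa(\omega)=\mathbb E\min\big\{1,\ e^{Z_0-(\nu_0+\nu_1)/2}\cosh Z_1\big\}>0.$$

For $\omega\ge1$, set $R_\kappa(\omega)=0$.

**Theorem 3.2.** *Let $q\in(0,1/2]$ and $v=q(1-q)$. Suppose $mnv\to\infty$, $1/m\to\kappa$ and $m\varepsilon^2/(nv)\to\omega\in(0,\infty)$. Let $\mathcal Q$ be the set of all $Q$ with $\max_{ij}v_{ij}\le v$. Then:*

*(a) $\sup_{Q\in\mathcal Q}\mathcal R^*(Q)\to R_\kappa(\omega)$.*

*(b) $\sup_{Q\in\mathcal Q}\mathcal R_F^*(Q)\to2\Phi(-\omega\sqrt{1-\kappa}/4)$, where $\Phi$ is the standard normal distribution function.*

*Both limits also hold for the single null ${\rm ER}(n,q)$.*

The proof is in Appendix 4. For $q=1/2$, the class $\mathcal Q$ contains every reference matrix and $\omega=\lim4m\varepsilon^2/n$. At $m\sim n/(4\varepsilon^2)$, the operator norm risk thus tends to zero while the Frobenius risk stays above $0.8$. The two problems have the same rate in [9], but only the first has a phase transition.

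**Remark 3.1.** Part (b) is the analogue of a classical Gaussian result [16], and is included for comparison. The lower bound in (a) uses the second moment method of Janson [17], as applied to block models in [2, 24]. The main new point is the upper bound: an equal mixture of positive and negative rank-one perturbations is asymptotically least favorable among all alternatives.

## 4. Conclusion and Future Work

The threshold for testing in the operator norm is $\|V\|_{\rm op}/\varepsilon^2$ for reference models of bounded stable rank, subject to the two necessary side conditions in (2.2). The worst-case risk now has an explicit limit. For unbounded stable rank, the bounds of Theorem 2.1 still hold but need not match, and we do not determine the threshold for every such model.

## Appendix 1. Proof of Theorem 2.1

The first lemma refines the graph-sum bound of Mingo and Speicher [23]. We use their idea of reading the sum as a product of operators, and gain a small factor for each excess edge.

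**Lemma A.1.** *Let $F$ be a connected multigraph without bridges, with $e(F)\ge1$ edges and $v(F)$ vertices. Loops are allowed. Orient each edge $e=(s,t)$ and attach to it a real $n\times n$ matrix $M_e$. Suppose one special edge carries $yz^\top$ with $\|y\|_2\|z\|_2\le1$. Suppose every other matrix has operator norm at most one, and rows and columns of Euclidean norm at most $\beta$. Then*

$$\Big|\sum_{x\in[n]^{v(F)}}\ \prod_{e=(s,t)}M_e(x_s,x_t)\Big|\le\beta^{e(F)-v(F)}.$$

*Proof.* Decompose $F$ into blocks, counting each loop as a block. Suppose first that there is only one block. If it is a loop, the sum is $y^\top z$ and the bound holds.

Otherwise, the vertices have an $st$-ordering [21]: the ends of the special edge come first and last, and every other vertex has an earlier and a later neighbor. Remove the special edge and direct the others forward, transposing matrices as needed. Every vertex but the first has an incoming edge, and every vertex but the last has an outgoing edge.

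Evaluate the sum in this order, keeping a tensor with one index for each edge from a processed to an unprocessed vertex. After the first vertex, the tensor is $\sum_xy_x\,e_x\otimes\dots\otimes e_x$, which has norm $\|y\|_2$. At a vertex with incoming matrices $M_1,\dots,M_d$, apply to the corresponding indices the matrix $H$ whose $x$-th row is $M_1e_x\otimes\dots\otimes M_de_x$. Then copy the new index to the outgoing edges, which is an isometry. At the last vertex, take the inner product with $z$ instead of copying.

We have $HH^\top=(M_1^\top M_1)\circ\dots\circ(M_d^\top M_d)$. Schur's inequality states that $\|A\circ A'\|_{\rm op}\le\|A\|_{\rm op}\max_xA'_{xx}$ for positive semidefinite matrices. Hence $\|H\|_{\rm op}\le\beta^{d-1}$. The exponents $d-1$ add up to $(e(F)-1)-(v(F)-1)$, as required.

If there are several blocks, choose a leaf block $F'$ that does not contain the special edge, and let $o$ be its vertex of attachment. Fixing the label $x_o$ amounts to keeping only one row or column of one matrix at $o$ in $F'$. That matrix then has rank at most one and norm at most $\beta$. By the one-block case, summing over the other labels of $F'$ gives a function $h(x_o)$ with $|h|\le\beta^{e(F')-v(F')+1}$.

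Factor out this bound, and absorb the remaining function of $x_o$ into a matrix at $o$ outside $F'$. This preserves the hypotheses, so induction on the number of blocks finishes the proof. ∎

**Lemma A.2.** *Let $k\ge2$ and $\beta=1/(4k^4)$. Let $M$ be a symmetric random matrix with zero diagonal and independent entries above the diagonal. Let $\Theta$ be its mean and $\Sigma$ its matrix of variances. Suppose*

$$\|\Theta\|_{\rm op},\ \|\Sigma\|_{\rm op},\ \|u\|_2\le1,\qquad\|\Theta\|_{2,\infty},\ \|\Sigma\|_{2,\infty},\ \|u\|_\infty\le\beta.$$

*Then $Z=u^\top S_k(M)u$ satisfies $|\mathbb EZ-u^\top\Theta^ku|\le1/(2k^2)$ and ${\rm Var}\,Z\le4/k$.*

*Proof.* By considering the first repeated label, we see that

$$\mathbf 1\{x_0,\dots,x_k\text{ distinct}\}=\prod_{t=1}^k\Big(1-\sum_{s<t}\mathbf 1\{x_s=x_t\}\Big).\tag{A.1}$$

The expansion has at most $k^{2g}$ terms containing $g$ equalities. In each term the equalities form a forest, so they reduce the number of free labels by exactly $g$.

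Close the path by an edge carrying $uu^\top$. The term of $\mathbb EZ$ with $g=0$ is $u^\top\Theta^ku$. Every other term is, up to sign, a graph sum over a cycle with $g$ identifications of vertices. Identifications create no bridges. By Lemma A.1, these terms total at most $\sum_{g\ge1}(k^2\beta)^g\le1/(2k^2)$.

For two self-avoiding paths with edge sets $E$ and $E'$,

$${\rm Cov}\Big(\prod_{e\in E}M_e,\prod_{e\in E'}M_e\Big)=\sum_{\emptyset\ne J\subseteq E\cap E'}\ \prod_{e\in J}\Sigma_e\prod_{e\in E\setminus J}\Theta_e\prod_{e\in E'\setminus J}\Theta_e.$$

The set $J$ consists of $c\ge1$ vertex-disjoint segments. Their lengths, positions in the two paths, and relative directions can be chosen in at most $(2k^3)^c$ ways. Fix such a choice, close both paths by $uu^\top$, and glue the two cycles along the segments. The resulting multigraph is connected, has no bridges, and satisfies $e(F)-v(F)=c$.

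Apply (A.1) to each path. Terms with $g$ and $g'$ equalities remove at least $\max(g,g')\ge(g+g')/2$ further vertices. Take one copy of $uu^\top$ as the special edge. The other copy has operator norm at most one and row norms at most $\beta$. Lemma A.1 gives

$${\rm Var}\,Z\le\sum_{c\ge1}(2k^3\beta)^c\Big(\sum_{g\ge0}(k^2\sqrt\beta)^g\Big)^2\le\frac4k.\qquad∎$$

### Proof of part (a)

Write $L=\log n$, $T_i=\sum_jY'_{ij}Y''_{ij}$ and $\beta=1/(4k^4)$. Each half of the sample has size at least $m/3$.

*Type I error.* Let $p=2L$. Bernstein's inequality gives $\|Y'_{ij}\|_{L^p}^2\le C(pv_{ij}/m+p^2/m^2)\le Cp^2r^2$, and likewise for $Y''$. Rosenthal's inequality for independent centered variables [4] states that

$$\Big\|\sum_j\xi_j\Big\|_{L^p}\le Cp\Big[\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+\Big(\sum_j\mathbb E|\xi_j|^p\Big)^{1/p}\Big].$$

It yields $\|T_i\|_{L^p}\le CL^3r^2$. By Markov's inequality and a union bound, the first event in (2.1) has probability at most $1/n$ when $C_0$ is large.

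Distinct paths with the same ordered endpoints give orthogonal monomials. Hence

$$\mathbb E_Q\|S_k(Y)\|_F^2\le\mathbf 1^\top(V/m)^k\mathbf 1\le n(1+\gamma)^{-2k}\varepsilon^{2k}\le\varepsilon^{2k}/n.$$

The same bound holds for $\tilde Y$, so the Type I error is at most $9/n$.

*Alternatives with a large row.* Let $d=\|\Delta\|_{2,\infty}$, attained in row $i$, and suppose $d^2\ge2C_0L^3r^2$. Since $p_{ij}(1-p_{ij})\le v_{ij}+|\Delta_{ij}|$, the vector of variances in row $i$ of $Y'$ or $Y''$ has norm at most $3(r^2+rd)\le6rd$. Thus

$$\mathbb ET_i=d^2,\qquad{\rm Var}\,T_i\le12rd^3+36r^2d^2.$$

By Chebyshev's inequality, the test accepts with probability at most $Cr/d\le C/L$.

*The remaining alternatives.* Now $d\le CL^{3/2}r$. Since $1/\gamma\le k\le CL/\gamma$, the assumption on $\varepsilon$ gives, for $n\ge n_0$,

$$\max\{d,r,1/m\}\le\beta\varepsilon,\qquad\beta\le\gamma/4.$$

Let $\Sigma$ be the common variance matrix of $Y$ and $\tilde Y$. Then $\|\Sigma\|_{2,\infty}\le r^2+rd\le\beta\varepsilon^2$.

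To bound its operator norm, put $\theta=\max\{\|\Delta\|_{\rm op},\|\tilde\Delta\|_{\rm op}\}\ge\varepsilon$. Since $\min(q_{ij},1-q_{ij})\le2v_{ij}$ and $v_{ij}\le1/4$,

$$\begin{aligned}0\le m\Sigma_{ij}&\le v_{ij}+(1-2q_{ij})\Delta_{ij}\\&\le v_{ij}+\tilde\Delta_{ij}+4v_{ij}|\Delta_{ij}|\le(1+\gamma)v_{ij}+\tilde\Delta_{ij}+\Delta_{ij}^2/\gamma.\end{aligned}$$

The operator norm is monotone on entrywise nonnegative matrices, and $\|\Delta\circ\Delta\|_{\rm op}\le d^2$. Therefore

$$\frac{\|\Sigma\|_{\rm op}}{\theta^2}\le\frac1{1+\gamma}+\beta+\frac{\beta^2}\gamma\le1.$$

Choose $M\in\{Y/\theta,\tilde Y/\theta\}$ whose mean has norm one. Let $u$ be a unit eigenvector of $\mathbb EM$ with eigenvalue $\pm1$. The eigenvalue equation gives $\|u\|_\infty\le d/\theta\le\beta$. As $k$ is even, Lemma A.2 shows that $u^\top S_k(M)u>1/2$ with probability at least $1-C/k$. On this event the test rejects. Since $k\ge L$, the risk bound follows.

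*Computation.* We use color coding [1], as in [15]. Color the vertices independently and uniformly with $k+1$ colors. Let $S^{\rm col}$ be the part of $S_k$ coming from paths that use every color. Dynamic programming computes it in $2^{O(k)}n^3$ operations. A given path is retained with probability $\pi=(k+1)!/(k+1)^{k+1}\ge e^{-k-1}$.

Replace $S_k$ in (2.1) by the average $\hat S$ of $\pi^{-1}S^{\rm col}$ over $R=\lceil k(2e)^{2k+2}\rceil$ independent colorings. Under the null, orthogonality gives $\mathbb E\|\hat S\|_F^2\le(1+(R\pi)^{-1})\mathbb E\|S_k\|_F^2$.

For the remaining alternatives, inclusion–exclusion writes $S^{\rm col}(M)$ as a signed sum of $2^{k+1}$ matrices $S_k(M_T)$. Here $M_T$ keeps only the rows and columns whose colors lie in the set $T$. Given the coloring, Lemma A.2 applies to each $M_T$. Hence

$$\mathbb E\big(u^\top(\hat S(M)-S_k(M))u\big)^2\le\frac{C\,4^{k+1}}{R\pi^2}\le\frac Ck.$$

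Both error bounds persist, and the total cost is $O(mn^2)+n^{O(1/\gamma)}$. ∎

### Proof of part (b)

Consider a prior on alternatives that changes only entries with $v_{ij}>0$. Let $\mathcal L$ be the likelihood ratio of the mixture, and let $\Delta,\Delta'$ be independent draws from the prior. The Bretagnolle–Huber inequality $1-{\rm TV}\ge\frac12e^{-{\rm KL}}$ [5], Jensen's inequality and a direct computation give

$$\mathcal R^*(Q)\ge\frac1{2\,\mathbb E_Q\mathcal L^2},\qquad\mathbb E_Q\mathcal L^2=\mathbb E\prod_{i<j:\,v_{ij}>0}\Big(1+\frac{\Delta_{ij}\Delta'_{ij}}{v_{ij}}\Big)^m.\tag{A.2}$$

Take independent uniform signs $z_i$. Set $\Delta_{ij}=tv_{ij}z_iz_j$ on $I\times I$ and zero elsewhere, where $t=\varepsilon/\|V_I\|_{\rm op}$. Then $\|\Delta\|_{\rm op}=\varepsilon$. Also $t<1/(m\varepsilon)\le1$, so $Q+\Delta$ is an edge-probability matrix.

With $H=mt^2V_I$, (A.2) gives $\mathbb E_Q\mathcal L^2\le\mathbb Ee^{z^\top Hz/2}$. The entries of $H$ are nonnegative. Expanding the exponential therefore shows that this expectation can only increase when the signs are replaced by standard Gaussians. Since ${\rm tr}\,H=0$ and $\|H\|_{\rm op}=w$,

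$$\mathbb E_Q\mathcal L^2\le\det({\rm Id}-H)^{-1/2}=\exp\sum_{k\ge2}\frac{{\rm tr}\,H^k}{2k}\le\exp\frac{w^2\,{\rm sr}(V_I)}{4(1-w)}.\qquad∎$$

## Appendix 2. Proof of Theorem 2.2

*Sufficiency.* Apply Theorem 3.1 with $\sigma=\varepsilon$, so that $\Lambda=V/(m\varepsilon^2)$. Its hypotheses follow from (2.2) and the bound on the stable rank. With $D=\sup_n{\rm sr}(V)$, we also have $\limsup{\rm tr}\,\Lambda^k\le D$ for each fixed $k\ge2$.

Put $h_J=\sum_{j=2}^J1/j$. Reject if $\psi_B=1$ or $\sum_{j=2}^JN_{2j}/j>h_J/2$.

Take any sequence of alternatives. Passing to subsequences, we may assume that $1/m$ and the traces of powers of $\Lambda$ converge. We may also assume that the sequence either is regular or has no regular subsequence. In the second case, $\psi_B$ has power tending to one.

In the first case, the cycle statistic is centered at $\sum_{j=2}^J{\rm tr}\,\Theta^{2j}/j\ge h_J$, because $\|\Theta\|_{\rm op}\ge1$. Under the null it is centered at zero. Under both hypotheses its Gaussian limit has variance at most $4Dh_J$. Thus

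$$\limsup\mathcal R^*(Q)\le O(B^{-2})+32D/h_J.$$

Let $B,J\to\infty$.

*Necessity.* If (2.2) fails, one of the following three cases occurs along a subsequence.

1. **$m\varepsilon=O(1)$.** Choose a star with $s=\lceil4\varepsilon^2\rceil=O(1)$ edges. Move each of its edge probabilities by $t=\varepsilon/\sqrt s\le1/2$ in a feasible direction. Then $\|\Delta\|_{\rm op}=\varepsilon$. The two samples can be coupled to agree with probability $(1-t)^{ms}\ge4^{-m\varepsilon\sqrt s}$, which is bounded away from zero.

2. **$m\varepsilon\to\infty$ and $m\varepsilon^2=O(a)$, where $a=\|V\|_{2,\infty}$.** In a row $i$ attaining $a$, put $\Delta_{ij}=\Delta_{ji}=(\varepsilon/a)v_{ij}z_j$, with independent signs $z_j$. This is feasible because $\varepsilon/a\to0$, and it has norm $\varepsilon$. By (A.2),
$$\mathbb E_Q\mathcal L^2\le\prod_j\cosh(m\varepsilon^2v_{ij}/a^2)\le e^{m^2\varepsilon^4/(2a^2)}=O(1).$$

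3. **$m\varepsilon\to\infty$ and $m\varepsilon^2/\|V\|_{\rm op}\le w_0<1$.** Apply Theorem 2.1(b) with $I=[n]$.

In each case the risk stays bounded away from zero. ∎

*An example with large stable rank.* Let $A$ be the adjacency matrix of a typical ${\rm ER}(n,\rho)$ graph with $\rho=n^{-1/5}$, and let $Q=A/2$. Then

$$\|V\|_{\rm op}\asymp n^{4/5},\qquad\|V\|_F\asymp n^{9/10},\qquad\|V\|_{2,\infty}\asymp n^{2/5}.$$

Put $s=\lceil n^{1/4}\rceil$. By Chernoff's inequality and a union bound, any two sets of at most $s$ vertices are joined by $O(\rho s^2)$ edges.

Combine the row test in (2.1), the test $N_2>\log n$ at scale $\sigma^2=\|V\|_F/m$, and rejection upon seeing an edge outside $A$. The Type I error tends to zero. By the variance bounds in Appendices 1 and 3, the power tends to one unless

$$m\|\Delta\|_{2,\infty}^2\lesssim n^{2/5}\log^3n,\qquad m\|\Delta\|_F^2\lesssim n^{9/10}\log n,\qquad m\sum_{A_{ij}=0}\Delta_{ij}\le\log n.$$

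Suppose these bounds hold. Split a leading unit eigenvector of $\Delta$ into its $s$ largest coordinates in absolute value and a remainder $y$. The terms of the quadratic form that involve the first part total at most $2\sqrt s\|\Delta\|_{2,\infty}$. The vector $(sy_i^2)_i$ is a convex combination of indicators of sets of size at most $s$, so $\sum_{ij}A_{ij}y_i^2y_j^2=O(\rho)$. By Cauchy–Schwarz, $|y^\top(A\circ\Delta)y|\lesssim\sqrt\rho\,\|\Delta\|_F$.

Altogether $m\|\Delta\|_{\rm op}^2\lesssim n^{7/10}\log n$. Consistent testing is therefore possible at $m\varepsilon^2=n^{3/4}\ll\|V\|_{\rm op}$.

## Appendix 3. Proof of Theorem 3.1

Let $W=X-\Theta$, and let $\Sigma$ be its variance matrix. Entrywise, $|\Sigma-\Lambda|\le b|\Theta|$. Put $\eta=b+\|\Sigma\|_{2,\infty}^{1/2}$.

For an edge $e$, write $W_e=\sum_sw_s$, where $w_s=X_e^{(s)}-\Theta_e/m$ and $|w_s|\le2b$. Then

$$U_e=\Theta_e^2+2\Theta_eW_e+\xi_e,\qquad\xi_e=\frac m{m-1}\sum_{s\ne t}w_sw_t,\qquad\mathbb E\xi_e^2=\frac{2m}{m-1}\Sigma_e^2.$$

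Expand $\mathbb E\xi_e^jW_e^l$ and group equal sample indices. Only groupings without singletons contribute, and one with $t$ groups contributes $O(\Sigma_e^tb^{2j+l-2t})$. If $j\ge1$, there are at least two groups. Consequently, for fixed $j$ and $l$,

$$|\mathbb E\xi_e^jW_e^l|\lesssim\Sigma_e\eta^{2j+l-2}\quad(2j+l\ge2),\qquad|\mathbb E\xi_e^j|\lesssim\Sigma_e^2\eta^{2j-4}\quad(j\ge2).\tag{A.3}$$

### Proof of part (a)

We have $\mathbb EN_2=\|\Theta\|_F^2$ and

$${\rm Var}\,N_2\lesssim\|\Sigma\|_F\|\Theta\|_F^2+\|\Sigma\|_F^2\lesssim1+\|\Theta\|_F^3.$$

So the event $N_2>B$ has probability $O(B^{-2})$ under the null, and probability tending to one if $\|\Theta\|_F\to\infty$.

Under the null, (A.3) gives

$$\sum_i\mathbb E\Big(\sum_jU_{ij}\Big)^4\lesssim\big(\|\Lambda\|_{2,\infty}^2+\eta^4\big)\|\Lambda\|_F^2\lesssim\eta^4.$$

The row threshold is $\eta^{1/2}$, so the second event in $\psi_B$ has null probability $O(\eta^2)=o(1)$.

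Finally, suppose $\|\Theta\|_F=O(1)$ and $\|\Theta\|_{2,\infty}$ is bounded away from zero. In the largest row, $\sum_jU_{ij}$ has mean bounded away from zero and variance tending to zero, so $\psi_B$ rejects with probability tending to one. A sequence with no regular subsequence reduces, along subsequences, to this case or to $\|\Theta\|_F\to\infty$. ∎

### Proof of part (b)

Along a regular sequence, $\|\Sigma-\Lambda\|_F\to0$ and $\eta\to0$.

*Reduction to the noise.* Let $M$ be $\Theta$ or $\Sigma$. A closed walk with a repeated vertex splits there into two closed walks. For fixed $k$, this gives

$$|{\rm cyc}_k(M)-{\rm tr}\,M^k|\lesssim\sum_{t=2}^{k-2}\sum_i(|M|^t)_{ii}(|M|^{k-t})_{ii}\lesssim\|M\|_{2,\infty}^2\|M\|_F^{k-2}\to0.\tag{A.4}$$

Expand ${\rm cyc}_k(\Theta+W)$ according to which steps use $W$. A mixed term has alternating runs of $W$ and $\Theta$, of lengths $l_1,t_1,\dots,l_c,t_c\ge1$. Sum first over the labels inside the $\Theta$-runs. Distinct monomials in $W$ are orthogonal, and each arises from at most $k^k$ choices of the remaining labels. The second moment of the term is therefore at most

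$$k^k\,{\rm tr}\prod_{i=1}^c\Big[\Sigma^{l_i}\big(|\Theta|^{t_i}\circ|\Theta|^{t_i}\big)\Big].$$

Bound the trace by the product of the Frobenius norms. The result tends to zero, since

$$\big\||\Theta|^t\circ|\Theta|^t\big\|_F\le\|\Theta\|_{2,\infty}\|\Theta\|_F^{2t-1}\to0.$$

Also ${\rm Var}\sum_e\Theta_eW_e\to0$. Up to $o_P(1)$, the variables $N_k-{\rm tr}\,\Theta^k$ thus equal $2\sum_e\xi_e$ for $k=2$ and ${\rm cyc}_k(W)$ for $k\ge3$. Here $e$ ranges over unordered pairs.

*Cumulants.* These variables are centered and uncorrelated. Their variances are $\frac{4m}{m-1}\|\Sigma\|_F^2$ and $2k\,{\rm cyc}_k(\Sigma)$, which tend to $c_k\tau_k$ by (A.4).

A joint cumulant of fixed order at least three is a sum over tuples of single edges, carrying $\xi$, and cycles, carrying products of $W$. A tuple contributes only if it is connected through shared edges. Its union $F$ is then a single edge or a connected union of cycles. There are finitely many isomorphism types of tuples.

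Express the cumulant of a tuple through moments and apply (A.3). This bounds it by $O(\prod_{e\in F}\Sigma_e\eta^{d_e-2})$, where $d_e$ counts occurrences of $W_e$ once and of $\xi_e$ twice. The cumulant vanishes if some $d_e=1$. There are three cases.

- If $F$ is a single edge, the second bound in (A.3) gives a total of $O(\eta^2\|\Sigma\|_F^2)$.

- If $F$ is a $k$-cycle, some $d_e\ge3$. The total is $O(\eta\,{\rm tr}\,\Sigma^k)$.

- Otherwise, $F$ is connected and has no bridges, so it is obtained from a cycle by adding one or more open or closed ears. Sum out the ears in reverse order. An ear of length $t$ contributes at most $\max_{ij}(\Sigma^t)_{ij}\le\|\Sigma\|_{2,\infty}\|\Sigma\|_{\rm op}^{t-1}=o(1)$. The initial cycle contributes $O(1)$.

All cumulants of order at least three tend to zero, which proves joint normality. ∎

## Appendix 4. Proof of Theorem 3.2

Take $\sigma^2=nv/m$, and let $\zeta^{(s)}_{ij}=\pm\sqrt{v-v_{ij}}$ with equal probabilities. For every $Q\in\mathcal Q$, we then have $\Lambda_{ij}=1/n$ off the diagonal and $b=(mnv)^{-1/2}\to0$. Theorem 3.1 applies along every sequence in $\mathcal Q$, with $\tau_k=1$.

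For even $K$, define

$$f_K(x)=\sum_{k=2}^K\frac{x^k}{c_k},\qquad\ell_\pm=\sum_{k=2}^K\frac{(\pm\sqrt\omega)^k}{c_k}N_k.$$

Let $\lambda_i$ be the eigenvalues of $\Theta$. Along regular sequences, jointly for the two signs,

$$\ell_\pm-\sum_if_K(\pm\sqrt\omega\,\lambda_i)\ \xrightarrow{D}\ Z_\pm.\tag{A.5}$$

Here $(Z_+,Z_-)$ is centered Gaussian, with variances $f_K(\omega)$ and covariance $f_K(-\omega)$. Put

$$\mathcal E_\pm=e^{Z_\pm-f_K(\omega)/2},\qquad R^{(K)}=\mathbb E\min\{1,(\mathcal E_++\mathcal E_-)/2\}.$$

If $\omega<1$, then $f_K(\pm\omega)\to\nu_0\pm\nu_1$ as $K\to\infty$. If $\omega\ge1$, the inequality $\min(1,y)\le\sqrt y$ gives $R^{(K)}\le\sqrt2e^{-f_K(\omega)/8}\to0$. In both cases $R^{(K)}\to R_\kappa(\omega)$. Also $R^{(2)}=2\Phi(-\omega\sqrt{1-\kappa}/4)$.

*Upper bounds.* Reject if $\psi_B=1$ or

$$\tfrac12(e^{\ell_+}+e^{\ell_-})>e^{f_K(\omega)/2}.\tag{A.6}$$

By Theorem 3.1(a), it suffices to bound the Type II error along regular sequences. We have

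$$2f_K'(x)=x\,(1+x+\dots+x^{K-2}-\kappa).$$

For $x\ge0$, the geometric sum is at least one. For $x<0$, it equals $(1+|x|^{K-1})/(1+|x|)$, which is at least $1/2$. Since $m\ge2$ gives $\kappa\le1/2$, the function $f_K$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. In particular, it is nonnegative.

Under the alternative, some eigenvalue satisfies $|\lambda_i|\ge\sqrt\omega-o(1)$. Suppose it is positive; the other case is symmetric. All other eigenvalues contribute nonnegatively to both centerings in (A.5). These centerings are therefore at least $f_K(\omega)-o(1)$ and $f_K(-\omega)-o(1)$, respectively.

The left side of (A.6) increases in both variables. Hence the limiting Type II error is at most the error for $(Z_+,Z_-)$ shifted by $(f_K(\omega),f_K(-\omega))$. This shifted law has density $\mathcal E_+$ with respect to the unshifted law.

Write $\bar{\mathcal E}=(\mathcal E_++\mathcal E_-)/2$. By symmetry between the signs, the limit superior of the risk is at most

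$$\mathbb P(\bar{\mathcal E}>1)+\mathbb E\big[\bar{\mathcal E}\,\mathbf 1\{\bar{\mathcal E}\le1\}\big]+O(B^{-2})=R^{(K)}+O(B^{-2}).$$

Letting $B,K\to\infty$ proves the upper bound in (a). For (b), take $K=2$. Both centerings then equal $\omega\|\Theta\|_F^2/c_2\ge f_2(\omega)-o(1)$, and the same argument gives $R^{(2)}$.

*Lower bounds.* Let $Q$ be the matrix of ${\rm ER}(n,q)$, so that $\zeta=0$. For independent uniform signs $z_i$, consider the two priors

$$\Delta^\pm=\pm\frac\varepsilon{n-1}(zz^\top-{\rm Id}).$$

These matrices have operator norm $\varepsilon$, and they are feasible because $\varepsilon/(nv)\to0$. Let $\mathcal L_\pm$ be the two likelihood ratios.

Put $x=\varepsilon^2/((n-1)^2v)$, so that $mx\sim\omega/n$. For $\omega<1$, (A.2) gives

$$\begin{aligned}\mathbb E_Q\mathcal L_\pm^2&=(1-x^2)^{mn(n-1)/4}\ \mathbb E\exp\Big\{\frac{m\operatorname{artanh}x}2\Big[\Big(\sum_iz_i\Big)^2-n\Big]\Big\}\\&\longrightarrow\frac{e^{-\kappa\omega^2/4-\omega/2}}{\sqrt{1-\omega}}=e^{\nu_0+\nu_1}.\end{aligned}$$

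The limit follows from the central limit theorem, with uniform integrability supplied by Hoeffding's inequality.

Every sequence in the support of either prior is regular and has ${\rm tr}\,\Theta^k\to(\pm\sqrt\omega)^k$. By (A.5), $\ell_\pm$ converges in law to $Z_\pm+f_K(\omega)$ under the corresponding mixture.

Let $g(y)=\min\{T,e^{y-f_K(\omega)/2}\}$, which is bounded and continuous. Expanding the square gives

$$\lim_{n\to\infty}\mathbb E_Q\big(\mathcal L_\pm-g(\ell_\pm)\big)^2=e^{\nu_0+\nu_1}-e^{f_K(\omega)}+\mathbb E(\mathcal E_\pm-T)_+^2.$$

The right side tends to zero as $T\to\infty$ and then $K\to\infty$. Since $y\mapsto\min(1,y)$ is Lipschitz, (A.5) under the null yields

$$\mathcal R^*(Q)\ge\mathbb E_Q\min\{1,(\mathcal L_++\mathcal L_-)/2\}\longrightarrow R_\kappa(\omega).$$

For $\omega\ge1$ the lower bound is trivial. This proves (a).

For (b), let the $\Delta_{ij}$, $i<j$, be independent uniform signs times $\varepsilon/\sqrt{n(n-1)}$. These alternatives are feasible and regular, and $\|\Delta\|_F=\varepsilon$. With $x=\varepsilon^2/(n(n-1)v)$, we have for every $\omega$

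$$\mathbb E_Q\mathcal L^2=\Big(\frac{(1+x)^m+(1-x)^m}2\Big)^{\binom n2}\longrightarrow e^{(1-\kappa)\omega^2/4}=e^{f_2(\omega)}.$$

The preceding approximation, with $K=2$, gives $\liminf\mathcal R_F^*(Q)\ge R^{(2)}$. ∎
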